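# A Short Proof of the Stability Condition for Blind Estimation of Unitary Mixing Matrices from $L_2$-normalized Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the stability condition of Nguyen, Reju, and Khong, which ensures that a unitary mixing matrix locally minimizes a possibly non-separable contrast of $L_2$-normalized mixtures. The assumptions are those used in the original proof: the source phases are i.i.d. uniform and independent of the moduli, and the cost can be differentiated twice under the expectation. Phase symmetry forces the second-order expansion of the cost to be diagonal, and one plane rotation gives its coefficients. No Hessian matrix is computed. The argument also adapts to non-smooth contrasts. For i.i.d. circular generalized Gaussian sources with shape parameter $0<p<2$, the mixing matrix is a local minimizer for every non-constant Schur-concave contrast that is Lipschitz in the normalized outputs. This covers three contrasts whose stability was previously checked numerically.

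**Index Terms**—Blind source separation, complex-valued ICA, local stability, phase symmetry, and Schur-concavity.

## I. INTRODUCTION

Blind source separation often begins with the estimation of a mixing matrix by minimizing the expectation of a contrast function. Since the source density is unknown, the contrast is seldom the true negative log-likelihood. A stability condition tells us when the mixing matrix is nevertheless a local minimizer.

In independent component analysis (ICA), the contrast is a sum of functions of the individual outputs. Stability conditions for such contrasts are classical for both real-valued [2], [3] and complex-valued data [4], and a recent account is given in [5]. For real orthogonal ICA, Ablin, Cardoso, and Gramfort [6] compute the Hessian and reduce it, in exponential coordinates, to one term per pair of sources. Their calculation is brief, but it uses both the separability of the contrast and the independence of the sources. Directional methods such as K-hyperlines (KHL) [7], sparse filtering (SF) [8], and directional sparse filtering (DSF) [1] fall outside this setting. Normalization makes the sources dependent, and the contrast need not be separable.

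Nguyen, Reju, and Khong [1, Lemma 3] obtained a stability condition that allows both features. Their proof, the only one we know at this generality, occupies equations (53)–(73) of [1]. It computes four families of Wirtinger Hessian blocks, evaluates their diagonal and off-diagonal cases, and assembles an expansion containing six sums. Approximate identities derived from the unitary constraint are then used to discard and combine terms.

The contributions of this paper are: a) A two-step proof of this stability condition. The first step obtains the form of the expansion from symmetry, without differentiating the contrast. The second differentiates a function of one real variable. b) A proof of local stability for the KHL, SF, and DSF contrasts under i.i.d. circular generalized Gaussian sources with $0<p<2$, which [1] supports by numerical verification. Part a) does not depend on part b).

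The tools are known. The coordinates on the unitary group modulo column phases, and their relation to plane rotations, appear in the work of Usevich, Li, and Comon [9]. Our symmetry step is an elementary case of the orthogonality of root spaces under a torus-invariant form [10]. Sign invariance has been used in place of independence for identifiability by Mesters and Zwiernik [11]. In part b), moving a derivative onto the source density is a standard device in ICA, and related monotonicity arguments for separable contrasts appear in [12], [13].

Section II sets out the model and assumptions. Section III contains the stability condition and its proof. Non-smooth contrasts are treated in Section IV, and Section V concludes.

## II. PRELIMINARIES

### A. Notations

We write $j=\sqrt{-1}$, and $(\cdot)^*$ and $(\cdot)^H$ for conjugation and conjugate transposition. A bar denotes normalization, $\bar{\mathbf z}=\mathbf z/\|\mathbf z\|_2$, and $\mathbf e_n$ is the $n$th standard basis vector. The set of $N\times N$ diagonal unitary matrices is $\mathcal D$. The real vector space of skew-Hermitian matrices $\mathbf K=[k_{ln}]$ with zero diagonal is $\mathcal K$. We also define

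$$
\mathbf u(\mathbf z)=\big[|z_1|^2,\dots,|z_N|^2\big]^T,\qquad 
\partial_{ln}=\frac{\partial}{\partial u_l}-\frac{\partial}{\partial u_n}.
$$

For a unit vector $\mathbf z$, the point $\mathbf u(\mathbf z)$ lies in the simplex $\Delta=\{\mathbf u: u_n\ge0,\ \sum_n u_n=1\}$. The first and second partial derivatives of a function $g(\mathbf u)$ are denoted by $g^{(l)}$ and $g^{(ln)}$.

### B. The mixing model and its assumptions

Let $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A\in\mathbb C^{N\times N}$ is unitary, $N\ge2$, and $\mathbf s\ne\mathbf 0$ almost surely. For a real-valued contrast $g$, we minimize

$$
J(\hat{\mathbf A})=E\big\{g\big(\mathbf u(\hat{\mathbf A}^H\bar{\mathbf x})\big)\big\}\quad\text{s.t.}\quad \hat{\mathbf A}\hat{\mathbf A}^H=\mathbf I. \tag{1}
$$

Put $\mathbf u_0=\mathbf u(\bar{\mathbf s})$. Inside expectations, $u_n$ stands for $|\bar s_n|^2$. The stability condition rests on two assumptions.

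- **A1)** The source phases are i.i.d. uniform on $[0,2\pi)$, and the vector of phases is independent of the vector of moduli. In particular, $\mathbf D\bar{\mathbf s}$ has the same distribution as $\bar{\mathbf s}$ for every $\mathbf D\in\mathcal D$.
- **A2)** The contrast is almost surely twice differentiable at $\mathbf u_0$, the cost is twice differentiable at $\mathbf A$, and its first two derivatives there may be taken under the expectation.

Assumption A2 holds automatically if $g$ is twice continuously differentiable near $\Delta$, because the unit sphere is compact. The moduli may be dependent and need not have a density. The contrast need not be symmetric or separable.

Both assumptions are used in [1, Appendix B]: A1 is invoked just before its equation (61), and A2 underlies its equations (54)–(58). The statement of [1, Lemma 3] leaves the independence of phases from moduli, and the precise regularity, implicit. Sections III-B and IV show that neither can simply be omitted.

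### C. Local coordinates

The cost ignores column phases, i.e., $J(\hat{\mathbf A}\mathbf D)=J(\hat{\mathbf A})$ for $\mathbf D\in\mathcal D$. Every skew-Hermitian matrix splits uniquely into off-diagonal and diagonal parts. By the inverse function theorem, $(\mathbf K,\mathbf D)\mapsto\mathbf Ae^{-\mathbf K}\mathbf D$ therefore maps a neighborhood of $(\mathbf 0,\mathbf I)$ in $\mathcal K\times\mathcal D$ diffeomorphically onto a neighborhood of $\mathbf A$ in the unitary group. Since $\bar{\mathbf x}=\mathbf A\bar{\mathbf s}$, it suffices to study

$$
F(\mathbf K)=J(\mathbf Ae^{-\mathbf K})=E\big\{g\big(\mathbf u(e^{\mathbf K}\bar{\mathbf s})\big)\big\},\qquad\mathbf K\in\mathcal K, \tag{2}
$$

near $\mathbf K=\mathbf 0$.

## III. STABILITY CONDITION FROM PHASE SYMMETRY

### A. Stability condition

The following result contains [1, Lemma 3].

**Lemma 1.** *Assume A1 and A2. For $l\ne n$, let*

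$$
\begin{aligned}
c_{ln}=E\Big\{&-\big(|\bar s_l|^2-|\bar s_n|^2\big)\big(g^{(l)}(\mathbf u_0)-g^{(n)}(\mathbf u_0)\big)\\
&+|\bar s_l|^2|\bar s_n|^2\big(g^{(ll)}(\mathbf u_0)+g^{(nn)}(\mathbf u_0)-2g^{(ln)}(\mathbf u_0)\big)\Big\}.
\end{aligned} \tag{3}
$$

*If $c_{ln}>0$ for all $l\ne n$, then every $\mathbf A\mathbf D$ with $\mathbf D\in\mathcal D$ is a local minimizer of (1), strict up to column phases. If some $c_{ln}<0$, none of these matrices is a local minimizer.*

*Proof:* **Step 1 (symmetry gives the form of the expansion).** Let $\mathbf D=\operatorname{diag}(e^{j\theta_1},\dots,e^{j\theta_N})$. In $e^{\mathbf D\mathbf K\mathbf D^H}=\mathbf De^{\mathbf K}\mathbf D^H$, the left factor does not change output moduli and the right factor does not change the distribution of $\bar{\mathbf s}$. Hence $F(\mathbf D\mathbf K\mathbf D^H)=F(\mathbf K)$. In other words, $F$ is invariant under

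$$
k_{ln}\mapsto e^{j(\theta_l-\theta_n)}k_{ln}.
$$

Its second-order Taylor polynomial at $\mathbf 0$ is unique and so has the same invariance. Using $k_{ln}^*=-k_{nl}$, write this polynomial in the entries $k_{ln}$, $l\neq n$, and average it over independent uniform $\theta_1,\dots,\theta_N$. Every monomial of degree one or two averages to zero, except $k_{ln}k_{nl}=-|k_{ln}|^2$. Consequently, for some real numbers $\gamma_{ln}$,

$$
F(\mathbf K)=F(\mathbf 0)+\sum_{l<n}\gamma_{ln}|k_{ln}|^2+o\big(\|\mathbf K\|_F^2\big). \tag{4}
$$

**Step 2 (one rotation gives the coefficients).** Take $\mathbf K=t(\mathbf e_l\mathbf e_n^T-\mathbf e_n\mathbf e_l^T)$ with $t$ real. The plane rotation $e^{\mathbf K}$ replaces $\bar s_l$ by $\bar s_l\cos t+\bar s_n\sin t$, preserves $u_l+u_n$, and fixes the remaining coordinates. With $\rho=\Re\{\bar s_l\bar s_n^*\}$, this gives

$$
\mathbf u(e^{\mathbf K}\bar{\mathbf s})=\mathbf u_0+\big[\rho\sin2t+(u_n-u_l)\sin^2t\big](\mathbf e_l-\mathbf e_n). \tag{5}
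$$

By A2, the coefficient of $t^2$ in $F$ is

$$
\gamma_{ln}=E\big\{(u_n-u_l)\,\partial_{ln}g(\mathbf u_0)+2\rho^2\,\partial_{ln}^2g(\mathbf u_0)\big\}. \tag{6}
$$

Given the moduli, the phase difference of $\bar s_l$ and $\bar s_n$ is uniform, so $E\{2\rho^2\mid\mathbf u_0\}=u_lu_n$. Thus $\gamma_{ln}=c_{ln}$, and both assertions follow from (4). ■

The proof never uses $\|\bar{\mathbf s}\|_2=1$, so it also applies to non-normalized data whenever the analogue of A2 holds. For independent unit-variance sources and $g(\mathbf u)=\sum_n h(u_n)$, it gives $c_{ln}=\kappa_l+\kappa_n$, where

$$
\kappa_n=E\big\{h'(|s_n|^2)+|s_n|^2h''(|s_n|^2)-|s_n|^2h'(|s_n|^2)\big\}
$$

is the quantity in the ICA stability condition of [4].

### B. Independence of phases and moduli

Circular marginals and i.i.d. uniform phases alone would not suffice. Let $\theta_1,\theta_2$ be independent and uniform, put $\varphi=\theta_1-\theta_2$ and $\epsilon=\operatorname{sgn}\cos\varphi$, and take

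$$
s_1=\sqrt{1+0.8\epsilon}\;e^{j\theta_1},\qquad s_2=\sqrt{1-0.8\epsilon}\;e^{j\theta_2},\qquad g(\mathbf u)=u_1u_2.
$$

Each source is circular, because $\varphi$ is independent of each $\theta_n$ taken separately. Here $u_1-u_2=0.8\epsilon$, $u_1u_2=0.09$, and $\rho=0.3\cos\varphi$, so (3) gives $c_{12}=0.64-0.18>0$. However, by (5), the slope of $F$ along the plane rotation at $t=0$ is

$$
E\{2\rho\,(u_2-u_1)\}=-0.48\,E\{|\cos\varphi|\}\ne0.
$$

The mixing matrix is not even stationary. The hypothesis of [1, Lemma 3] must therefore be read as it is in that lemma's proof, namely as A1.

## IV. STABILITY OF NON-SMOOTH SCHUR-CONCAVE CONTRASTS

The KHL contrast, the (possibly smoothed) $L_1/L_2$ contrast of SF, and the DSF contrast take the following forms in [1]:

$$
\begin{aligned}
g^{(\mathrm{KHL})}(\mathbf u)&=\min_n(1-u_n),\\
g^{(\mathrm{SF})}(\mathbf u)&=\sum_n\sqrt{a+u_n},&& a\ge0,\\
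g^{(\mathrm{DSF})}(\mathbf u)&=\Big[\frac1N\sum_n(1-u_n)^r\Big]^{1/r},&& r<0.
\end{aligned} \tag{7}
$$

The last is defined to be zero at the vertices of $\Delta$. These contrasts need not be twice differentiable on $\Delta$. Step 1, however, requires only that $F$ have a second-order expansion, and the source density can supply the missing derivative.

Recall that $g$ is Schur-concave on $\Delta$ if it is symmetric and does not decrease when two coordinates are moved toward each other with their sum fixed. Every symmetric concave function has this property.

**Lemma 2.** *Let the sources be i.i.d. with density proportional to $\exp(-|s_n/\sigma|^p)$ on $\mathbb C$, where $p,\sigma>0$. Let $g$ be non-constant and Schur-concave on $\Delta$, and suppose that $G(\mathbf z)=g(\mathbf u(\mathbf z))$ is Lipschitz on the unit sphere. Then (4) holds with*

$$
\gamma_{ln}=N\,E\left\{\frac{u_lu_n\big(u_l^{p/2-1}-u_n^{p/2-1}\big)\,\partial_{ln}g(\mathbf u_0)}{\sum_m u_m^{p/2}}\right\}, \tag{8}
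$$

*where $\partial_{ln}g$ is the derivative along $\mathbf e_l-\mathbf e_n$, which exists almost everywhere. These coefficients are all positive for $p<2$ and all negative for $p>2$. Hence $\mathbf A$ is a local minimizer of (1) for $p<2$ and a local maximizer for $p>2$, in each case strict up to column phases.*

*Proof:* See the Appendix. ■

All three contrasts in (7) satisfy these hypotheses. The first two are non-constant, symmetric, and concave, and both $\min_n(1-|z_n|^2)$ and $\sum_n\sqrt{a+|z_n|^2}$ are Lipschitz on the sphere. For $g=g^{(\mathrm{DSF})}$, keeping one term of the sum gives $0\le g\le N^{-1/r}(1-u_n)$ for every $n$. Thus $g$ is continuous at the vertices, and elsewhere

$$
g^{(n)}(\mathbf u)=-\frac1N\Big(\frac{g(\mathbf u)}{1-u_n}\Big)^{1-r}\in\big[-N^{-1/r},\,0\big].
$$

It follows that $g$ is Lipschitz. It is Schur-concave because it is symmetric and $u_l>u_n$ implies $g^{(l)}\le g^{(n)}$. It is non-constant because it vanishes only at the vertices.

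Lemma 2 also shows why some regularity is needed in Lemma 1. The second derivatives of $g^{(\mathrm{KHL})}$ vanish almost everywhere. Inserting its pointwise derivatives into (3) therefore gives a positive number for every $p$, although $\mathbf A$ is a local maximizer when $p>2$. Formula (8) accounts for the curvature at the kinks, which this pointwise evaluation misses.

## V. CONCLUSIONS

Under the phase and regularity assumptions of its original proof, the stability condition of [1] follows from one symmetry and one plane rotation. The same two steps, with one derivative moved onto the density, establish local stability of the contrasts in (7) for i.i.d. circular generalized Gaussian sources with $0<p<2$. As in the stability analysis of [1], the results concern local minima of the expected cost for a square unitary mixing matrix.

## APPENDIX
## PROOF OF LEMMA 2

*Proof:* Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb C^N$. Under $\mu$, the vector $\mathbf u(\mathbf z)$ is uniform on $\Delta$ and independent of the i.i.d. uniform phases. Integrating out the radius shows that $\bar{\mathbf s}$ has, with respect to $\mu$, the density

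$$
\phi(\mathbf z)=f(\mathbf u(\mathbf z)),\qquad f(\mathbf u)=C\Big(\sum_m u_m^{p/2}\Big)^{-2N/p}, \tag{9}
$$

since $\int_0^\infty e^{-(R\|\mathbf z\|_p/\sigma)^p}R^{2N-1}dR$ is proportional to $\|\mathbf z\|_p^{-2N}$. The function $\phi$ is continuous on the sphere and smooth where no coordinate vanishes. Its gradient is bounded by a constant times $\sum_m|z_m|^{p-1}$. This bound is integrable, because each $|z_m|^2$ has a bounded density under $\mu$ and $(p-1)/2>-1$.

*Existence of the expansion.* For $\psi\in\{G,\phi\}$, let $\psi_{\mathbf K}(\mathbf z)$ be the derivative of $\psi$ at $\mathbf z$ along the tangent vector $\mathbf K\mathbf z$. For almost every $\mathbf z$, it exists and is linear in $\mathbf K$ (for $G$, by Rademacher's theorem). Moreover, $\|G_{\mathbf K}\|_\infty=O(\|\mathbf K\|_F)$ and $\phi_{\mathbf K}\in L^1(\mu)$. For each $\mathbf K$ and almost every $\mathbf z$,

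$$
\psi(e^{t\mathbf K}\mathbf z)-\psi(\mathbf z)=\int_0^t\psi_{\mathbf K}(e^{\tau\mathbf K}\mathbf z)\,d\tau,\qquad |t|\le1. \tag{10}
$$

For $G$, this follows from the Lipschitz property. For $\phi$, the coordinates of $e^{t\mathbf K}\mathbf z$ are analytic in $t$ and, for almost every $\mathbf z$, not identically zero. Thus $\phi(e^{t\mathbf K}\mathbf z)$ is continuous, and it is smooth outside finitely many points of $[-1,1]$. Its derivative is integrable for almost every $\mathbf z$ by Fubini's theorem, which gives (10).

Apply (10) to $G$, use the unitary invariance of $\mu$, and then apply (10) to $\phi$:

$$
\begin{aligned}
F(\mathbf K)-F(\mathbf 0)&=\int_0^1\!\!\int G_{\mathbf K}(\mathbf z)\,\phi(e^{-t\mathbf K}\mathbf z)\,d\mu\,dt\\
&=\int G_{\mathbf K}\,\phi\,d\mu-\int_0^1(1-\tau)\int G_{\mathbf K}(\mathbf z)\,\phi_{\mathbf K}(e^{-\tau\mathbf K}\mathbf z)\,d\mu\,d\tau .
\end{aligned}
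$$

Rotations act continuously on $L^1(\mu)$. Expanding $\mathbf K$ in a fixed basis of $\mathcal K$ therefore shows that $\phi_{\mathbf K}(e^{-\tau\mathbf K}\,\cdot)-\phi_{\mathbf K}$ has $L^1$-norm $o(\|\mathbf K\|_F)$, uniformly for $\tau\in[0,1]$. Hence

$$
F(\mathbf K)=F(\mathbf 0)+\int G_{\mathbf K}\,\phi\,d\mu-\frac12\int G_{\mathbf K}\,\phi_{\mathbf K}\,d\mu+o\big(\|\mathbf K\|_F^2\big). \tag{11}
$$

This is a second-order expansion and the sources satisfy A1, so Step 1 of the proof of Lemma 1 yields (4).

*The coefficients.* Since $g(\mathbf u)=G(\sqrt{u_1},\dots,\sqrt{u_N})$, the contrast is continuous on $\Delta$ and locally Lipschitz in its relative interior. It is therefore differentiable almost everywhere there. For $\mathbf K=\mathbf e_l\mathbf e_n^T-\mathbf e_n\mathbf e_l^T$, equation (5) gives $G_{\mathbf K}=2\rho\,\partial_{ln}g$ and $\phi_{\mathbf K}=2\rho\,\partial_{ln}f$, where now $\rho=\Re\{z_lz_n^*\}$. Averaging $2\rho^2$ over the phases in (11), we obtain

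$$
\gamma_{ln}=-\int u_lu_n\,(\partial_{ln}g)(\partial_{ln}f)\,d\mu .
$$

By (9), $\partial_{ln}f=-Nf\cdot\big(u_l^{p/2-1}-u_n^{p/2-1}\big)/\sum_m u_m^{p/2}$, which proves (8).

*The signs.* Schur-concavity gives $(u_l-u_n)\,\partial_{ln}g\le0$ almost everywhere. The integrand in (8) is therefore non-negative for $p<2$ and non-positive for $p>2$. In either case, $\gamma_{ln}=0$ would force $\partial_{ln}g=0$ almost everywhere, and by symmetry the same would hold for every pair of indices. The vectors $\mathbf e_l-\mathbf e_n$ span the tangent space of $\Delta$. The locally Lipschitz function $g$ would then be constant on the relative interior of $\Delta$, and by continuity on all of $\Delta$. This contradicts the hypothesis, so the signs are strict. ■
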